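# An Exact Solution of the Cognitive Compressive Sensing Problem with Arbitrary Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Cognitive Compressive Sensing (CCS) problem of Bagheri and Scaglione, a receiver takes $K$ linear projections per slot of a vector whose $N$ entries turn busy and idle as a Markov chain. It is rewarded for the entries that it identifies as idle. We find the optimal policy over all sensing matrices, for noiseless sensing and least favorable amplitudes. First, we prove that $K$ adaptive projections are exactly as powerful as inspecting entries one at a time until $K$ busy ones have been met. Second, we solve this inspection problem. The optimal receiver keeps a list of the channels, finds the first $K$ busy ones with one weighted Vandermonde matrix, and moves them to the back. If the correlation is negative, it then reverses the list. For identical channels this policy is optimal for every $N$, $K$, horizon, initial belief and transition matrix, and it maximizes the reward in all slots simultaneously.

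## I. Introduction

Opportunistic spectrum sensing is a standard restless multi-armed bandit problem. A Cognitive Receiver (CR) inspects $K$ of $N$ identical two-state Markov channels per slot and uses those that it finds idle. The myopic policy has a round-robin structure [2] and is optimal for positively correlated channels [3], [4]. For negatively correlated channels it can fail already when $N=4$ [3].

Bagheri and Scaglione [1] let the CR observe $K$ linear projections instead, and asked how these should be chosen over time. To make the question tractable, they let the CR select columns of a fixed matrix. When it selects more than $K$ columns, the slot is erased if $K/2$ or more of them are busy. They derived the myopic policy of that model, and their journal paper [5] gives sufficient conditions for the greedy policy to be optimal in the limit of large $K$ and $N$. Related adaptive receivers appear in [6], [7]. To our knowledge, no optimal policy over arbitrary projections was known.

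**Contributions:** We solve the problem with no restriction on the projections.

- Theorem 1 shows that $K$ projections are equivalent to any number of single-channel probes, of which at most $K$ return "busy". This holds for every occupancy process. The equivalence is exact for worst-case amplitudes in a large enough range, and in the minimax sense for i.i.d. amplitudes.
- Theorem 2, the main result, shows that one list policy maximizes every non-decreasing function of the reward sequence. Thus exploration and exploitation do not conflict in CCS. The result covers both signs of the correlation and a class of mutually dependent channels.
- Theorem 3 treats less adverse amplitudes, for positively correlated channels. With Gaussian amplitudes, the same policy is within a factor $1-3\sqrt{\ln K/K}$ of every reliable choice of sensing matrices. A similar bound holds for amplitudes in any fixed range.

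Several tools are borrowed. Our matrix combines power shaping for successive detection [8] with annihilating polynomials [9]. Decision trees that pay for only one kind of answer are known in complexity theory [10]. Random scales that make one coordinate dominate are used in sketching [11]. The interchange arguments follow [3], [12], and the throughput bound is a relaxation in the style of Whittle [13].

Section II states the model, and Section III reduces it to probing. Section IV derives the optimal policy and its throughput. Section V gives numerical examples.

*Notation*: Vectors and matrices are real and are written in boldface. We write $\mathcal S+i$ and $\mathcal S-i$ for adding and deleting an element. The total variation distance is $d_{\rm TV}$, a binomial variable is $\mathrm{Bin}(n,p)$, and $c^+=\max\{c,0\}$. Juxtaposition of binary words is concatenation.

## II. Problem Formulation

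### A. Observation and Decision Model

The state in slot $t=1,\dots,T$ is $\mathbf s[t]\in\{0,1\}^N$, and $\mathcal S_t=\{i:s_i[t]=1\}$ is the busy set. The signal $\boldsymbol\alpha[t]\in\mathbb R^N$ has support $\mathcal S_t$. The CR chooses $K$ rows $\mathbf b_k\in\mathbb R^N$ and observes
$$\theta_k=\mathbf b_k^T\boldsymbol\alpha[t],\qquad k=1,\dots,K.$$
Each row may be any measurable function of the earlier observations, including those of the same slot. A *matrix policy* fixes all $K$ rows at the start of each slot.

The CR then declares a set $\mathcal C_t$ idle and earns $R[t]=|\mathcal C_t\setminus\mathcal S_t|$. A *collision* occurs if $\mathcal C_t\cap\mathcal S_t\neq\emptyset$. The CR receives no other feedback. Its utility is $\phi(R[1],\dots,R[T])$, where $\phi$ is non-decreasing in each argument. Total and discounted rewards are special cases.

We consider two models for the non-zero amplitudes.

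*Worst-case amplitudes.* They are arbitrary subject to $1\le|\alpha_i[t]|\le D$. The policy is deterministic and must not collide on any state sequence with any such amplitudes. The value $V_D$ is the supremum over these policies of $\mathbb E[\min_{\boldsymbol\alpha}\phi]$.

*Random amplitudes.* They are i.i.d., independent of the states, with a law $f$ that has no atom at zero. The policy may be randomized. It is *$\delta$-safe* if, on every fixed state sequence, it collides with probability at most $\delta$. The value is
$$V(f)=\lim_{\delta\downarrow0}\ \sup_{\delta\text{-safe policies}}\mathbb E[\phi].$$
If all state sequences have positive probability, bounding only the average collision probability gives the same limit.

### B. Channel Dynamics

For a word $x\in\{0,1\}^n$, let $Y_m(x)$ count the zeros among its first $m$ entries, with $Y_m=Y_n$ for $m>n$. Write $x\succeq x'$ if $Y_m(x)\ge Y_m(x')$ for all $m$, with equality at $m=n$. Equivalently, $x$ arises from $x'$ by repeatedly replacing an adjacent $10$ with $01$. A function $F$ is *ordered* if $x\succeq x'$ implies $F(x)\ge F(x')$.

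**Assumption 1.** *The states form a Markov chain whose initial probability mass function is ordered. Each transition probability $P_t(\mathbf s,\mathbf s')$ depends only on $\|\mathbf s\|_1$, $\|\mathbf s'\|_1$ and $\mathbf s^T\mathbf s'$. For each $t$, it is either non-decreasing in $\mathbf s^T\mathbf s'$ (a persistent step) or non-increasing (an alternating step).*

This includes the model analyzed in [1]: independent channels with common transition probabilities $p_{ij}$ and arbitrary initial beliefs $\omega_i=\Pr(s_i[1]=0)$. Labeling the channels so that $\omega_1\ge\dots\ge\omega_N$ makes the initial law ordered. Raising $\mathbf s^T\mathbf s'$ by one replaces a factor $p_{01}p_{10}$ of $P_t$ with $p_{00}p_{11}$, and
$$p_{00}p_{11}-p_{01}p_{10}=p_{00}-p_{10}.$$
The $p_{ij}$ may also vary with time. They may even depend on the number of busy channels, if the sign of $p_{00}-p_{10}$ does not.

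## III. Stochastic Optimization Framework

A *probing policy* inspects channels adaptively, one at a time, and learns their states. In each slot it must stop no later than the $K$-th busy answer. Its reward is the number of idle channels found. Let $W$ be the largest expected utility of a probing policy. The problem is finite, so a deterministic policy attains $W$.

This section shows that $W$ is the value of the CCS problem. The law of the states is arbitrary here.

### A. From Probes to Projections

**Lemma 1.** *Let the non-zero amplitudes have magnitudes in $[1,D]$, and let*
$$B_{ki}=i^{k-1}(4DK)^{-i},\qquad 1\le k\le K,\quad 1\le i\le N.\tag{1}$$
*Then $\mathbf B\boldsymbol\alpha$ determines the first $K$ elements of the support of $\boldsymbol\alpha$, or the whole support if it is smaller. No sparsity is required.*

*Proof.* Suppose that the first $k<K$ elements $i_1<\dots<i_k$ are known, with $i_0=0$. Put $c_i=(4DK)^{-i}\prod_{l\le k}(i-i_l)$. The product is a polynomial in $i$ of degree below $K$. Hence a linear combination of the observations gives $z=\sum_{i>i_k}c_i\alpha_i$. For $i>i_k$,
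$$\frac{c_{i+1}}{c_i}\le\frac1{4DK}\prod_{d=1}^k\Big(1+\frac1d\Big)\le\frac1{4D},$$
so $D\sum_{j>i}c_j\le c_i/3$.

If the next support element is $i$, then $|z|\ge2c_i/3$, while $|z|\le c_j/3$ for $i_k<j<i$. It is therefore the least $i>i_k$ with $|z|>c_i/2$. If there is no further element, $z=0$. ∎

### B. From Projections to Probes

We now answer the CR's projections in one slot by probing. The method is Gaussian elimination in which only busy channels can be pivots.

Fix the busy set $\mathcal S$ and positive scales $a_1,\dots,a_N$. Each successful step $l$ stores a busy *pivot* $i_l$, a row $\mathbf u_l$ and a number $z_l$. The row equals one at $i_l$ and zero at earlier pivots. Sums over $l$ range over successful steps. When the CR submits $\mathbf b_k$, do the following.

1. Form $\mathbf v=(b_{kj}a_j)_j-\sum_{l<k}\gamma_l\mathbf u_l$, with the unique $\gamma_l$ that make $\mathbf v$ vanish at all earlier pivots.
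2. Probe the unprobed channels with $v_j\ne0$ in decreasing order of $|v_j|$, breaking ties by index, until one is busy.
3. If none is busy, answer $\sum_{l<k}\gamma_lz_l$.
4. Otherwise the step is successful. Call the busy channel $i_k$, put $\mathbf u_k=\mathbf v/v_{i_k}$, choose $z_k$, and answer $\sum_{l<k}\gamma_lz_l+v_{i_k}z_k$.

The procedure meets at most $K$ busy channels. Let $\mathcal S^k$ be $\mathcal S$ without the pivots of steps $1,\dots,k$. By the order of probing, $|u_{kj}|\le1$ for $j\in\mathcal S^k$. In an unsuccessful step, $\mathbf v$ vanishes on $\mathcal S$.

Consequently, suppose that a vector $\boldsymbol\xi$ supported on $\mathcal S$ satisfies
$$z_k=\xi_{i_k}+\sum_{j\in\mathcal S^k}u_{kj}\xi_j\quad\text{at every successful step }k.\tag{2}$$
Then all the answers are the true projections of the signal $\alpha_j=a_j\xi_j$. The next two lemmas choose the $z_k$ without looking at unprobed channels.

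**Lemma 2.** *Take $a_j=1$ and $z_k=(D_k+1)/2$, where $D_k=(2K+1)3^{K-k}$. Then (2) has a solution with $1\le|\xi_j|\le D_1$ for all $j\in\mathcal S$.*

*Proof.* We first treat the busy channels that are never pivots, by the rounding argument of [14]. Take an extreme point of the set of $\boldsymbol\xi\in[-1,1]^{\mathcal S^K}$ such that $\sum_{j\in\mathcal S^K}u_{kj}\xi_j=0$ for all successful $k$. At most $K$ of its coordinates differ from $\pm1$. Rounding these to the nearest sign gives signs $\xi_j$ with $|\sum_{j\in\mathcal S^K}u_{kj}\xi_j|\le K$.

Now solve (2) for the pivots, from last to first. By induction,
$$|\xi_{i_k}-z_k|\le K+\sum_{h=k+1}^KD_h=\frac{D_k-1}2,$$
so $\xi_{i_k}\in[1,D_k]$. ∎

For random amplitudes, let $G$ and $\zeta$ be independent variables with densities, and let $f_\sigma$ be the law of $e^{\sigma G}\zeta$. Gaussian fading with log-normal shadowing is one example.

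**Lemma 3.** *Let the procedure draw independent copies $(G_j,\zeta_j)$ for all channels, and use $a_j=e^{\sigma G_j}$ and $z_k=\zeta_{i_k}$. Its answers are then within total variation distance $\varepsilon_\sigma$ of the true observations under $f_\sigma$. Here $\varepsilon_\sigma\to0$ as $\sigma\to\infty$, uniformly in $\mathcal S$ and in the rule that selects the rows.*

*Proof.* Fix $\mathbf a$, and let $\Theta(\boldsymbol\zeta)$ be the answers of the procedure. If step $k$ of the run on $\boldsymbol\zeta$ is successful, put
$$e_k(\boldsymbol\zeta)=\sum_{j\in\mathcal S^k}u_{kj}\zeta_j,$$
and let the map $\mathcal T_k$ add $e_k$ to coordinate $i_k$. Otherwise put $e_k=0$ and $\mathcal T_k\boldsymbol\zeta=\boldsymbol\zeta$.

The outcome of step $k$, including $i_k$ and $\mathbf u_k$, depends on $\boldsymbol\zeta$ only through its coordinates at earlier pivots. Put $\boldsymbol\zeta^{(k)}=\mathcal T_k\cdots\mathcal T_1\boldsymbol\zeta$. The runs on $\boldsymbol\zeta^{(k-1)},\dots,\boldsymbol\zeta^{(K)}$ then share their pivots and rows through step $k$. The run on $\boldsymbol\zeta^{(K)}$ therefore uses
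$$z_k=\zeta_{i_k}+\sum_{j\in\mathcal S^k}u_{kj}\zeta_j.$$
By (2), the true observations for the amplitudes $a_j\zeta_j$ are $\Theta(\boldsymbol\zeta^{(K)})$.

Let $\psi(e)=d_{\rm TV}(\zeta+e,\zeta)$. This tends to zero with $e$, because $\zeta$ has a density. The event $\{i_k=i\}$, and the value of $e_k$ on it, do not depend on $\zeta_i$. On that event, given the other coordinates, $\mathcal T_k$ translates $\zeta_i$ by a constant. Summing over $i$ gives $d_{\rm TV}(\mathcal T_k\boldsymbol\zeta,\boldsymbol\zeta)\le\mathbb E\,\psi(e_k)$. Applying a map cannot increase $d_{\rm TV}$, so the triangle inequality yields
$$d_{\rm TV}\big(\Theta(\boldsymbol\zeta^{(K)}),\Theta(\boldsymbol\zeta)\big)\le\sum_k\mathbb E\,\psi(e_k(\boldsymbol\zeta)).\tag{3}$$

It remains to average over $\mathbf a$. Fix $k$ and $\eta\in(0,1)$. There are at most $(N+1)^K$ possible lists of pivots and failures before step $k$. For a prescribed list, the elimination formulas show inductively that $v_j=a_jw_j$, where $\mathbf w$ is a fixed function of the pairs $(a_i,\zeta_i)$ at the listed pivots.

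Suppose that $i_k=i$ and $|u_{kj}|>\eta$ for some $j\in\mathcal S^k$. Then
$$\eta<\frac{a_j|w_j|}{a_i|w_i|}\le1.$$
This confines $\sigma G_j$ to an interval of length $\ln(1/\eta)$, determined by variables independent of $G_j$. If no such $j$ exists, then $|e_k|\le\eta\|\boldsymbol\zeta\|_1$. A union bound over lists and pairs $(i,j)$ gives
$$\mathbb E\,\psi(e_k)\le(N+1)^KN^2\sup_c\Pr\big(c\le\sigma G\le c+\ln\tfrac1\eta\big)+\mathbb E\sup_{|e|\le\eta\|\boldsymbol\zeta\|_1}\psi(e).$$
The first term vanishes as $\sigma\to\infty$, because $G$ has a density. The second vanishes as $\eta\to0$ by bounded convergence. With (3), this proves the lemma. ∎

### C. The Equivalence

**Theorem 1.** *For every law of the state sequence and every non-decreasing utility:*

*(i) $V_D\ge W$ for all $D\ge1$, with equality if $D\ge(2K+1)3^{K-1}$;*

*(ii) $V(f)\ge W$ for all $f$, and $V(f_\sigma)\to W$ as $\sigma\to\infty$.*

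*Proof.* Normalize $\phi$ to take values in $[0,1]$.

*Lower bounds.* Take an optimal deterministic probing policy. From the start of a slot, or from a busy answer, it follows a fixed sequence of channels for as long as the answers are idle. By Lemma 1 with one row, a single projection finds the first busy channel of that sequence. Thus $K$ projections reproduce the slot, and $V_D\ge W$.

Given $f$ and $\delta$, choose $c>0$ and $D$ such that a magnitude lies in $[c,cD]$ with probability at least $1-\delta/(NT)$. The rescaled policy is $\delta$-safe and earns at least $W-\delta$. Hence $V(f)\ge W$.

*Upper bounds.* Consider a deterministic probing policy that also makes declarations and collides on no state sequence. It declares only channels that it has probed and found idle in that slot. Indeed, making an unprobed declared channel busy would leave its observations unchanged and cause a collision. Its declarations therefore earn expected utility at most $W$.

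For (i), run the CR against the procedure of Lemma 2 in every slot. This is a probing policy, and on every state sequence its answers agree with some admissible amplitudes. So it never collides, and $V_D\le W$.

For (ii), run a $\delta$-safe CR against the procedure of Lemma 3. On each state sequence, coupling slot by slot changes the law of the declarations by at most $T\varepsilon_\sigma$. Now fix all the random choices of the CR and of the procedure. With probability at least $1-2^{NT}(\delta+T\varepsilon_\sigma)$, the resulting deterministic policy collides on no state sequence. Letting $\delta\downarrow0$ gives
$$V(f_\sigma)\le W+(2^{NT}+1)T\varepsilon_\sigma.\qquad∎$$

## IV. Study of the Optimal Policy

We call the following matrix policy the *scan*. We write $R^\star[t]$ for its reward when decoding is correct, which is always the case for magnitudes in $[1,D]$.

> **Algorithm 1: The Scan**
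>
> Start with the list $(1,\dots,N)$. In each slot:
> 1. Assign column $i$ of the matrix (1) to the $i$-th channel of the list.
> 2. Decode the first $K$ busy channels by Lemma 1.
> 3. Declare idle all other channels ahead of the $K$-th busy one. If fewer than $K$ are busy, declare all other channels idle.
> 4. Move the decoded busy channels to the back of the list.
> 5. If the next step of the chain is alternating, reverse the list.

The scan uses only the initial order and the sign of the correlation.

### A. Optimality of the Scan

For a word $x$, let $r_k(x)$ count the zeros before its $k$-th one, and let $\Psi_k(x)$ be the word with its first $k$ ones moved to the back. If there are fewer than $k$ ones, count all zeros and move all ones. Put $r_0=0$ and $\Psi_0(x)=x$.

If the $j$-th zero of $x$ is in position $p$, then $p-j$ ones precede it, and $\Psi_k$ moves it to position $\max\{j,p-k\}$. Hence, for $k,m\ge1$,
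$$r_k(x)\ge m\iff Y_{m+k-1}(x)\ge m,\qquad Y_m(\Psi_k(x))=\min\{m,Y_{m+k}(x)\}.\tag{4}$$
It follows that $r_k$ is ordered, that $\Psi_k$ preserves $\succeq$, and that $\Psi_k(x)\succeq x$.

For any rule that probes the entries of $x$, let $r$ be the number of zeros found. Let $y$ be the word obtained by moving the probed zeros to the front and the probed ones to the back, keeping the other entries in order. The next lemma says that probing from left to right is best for both $r$ and $y$.

**Lemma 4.** *Let $\mu\ge0$ be ordered on $\{0,1\}^n$. Let $H(r,y)$ be non-decreasing in $r$ and ordered in $y$. Every deterministic rule that stops no later than the $k$-th one satisfies*
$$\sum_x\mu(x)H(r,y)\le\sum_x\mu(x)F(x),\qquad F(x)=H(r_k(x),\Psi_k(x)).$$

*Proof.* The function $F$ is ordered. We use induction on $n$. If the rule probes nothing, as it must when $n=0$ or $k=0$, the claim follows from $H(0,x)\le F(x)$.

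Otherwise let its first probe be at position $j$, and let $x^-$ be $x$ with that entry deleted. For each value of $x_j$, the function $\mu$ is ordered in $x^-$. When $x_j=0$, apply the induction hypothesis to $H(r+1,0y)$ with budget $k$. When $x_j=1$, apply it to $H(r,y1)$ with budget $k-1$. We have
$$(r_k,\Psi_k)(0x^-)=\big(1+r_k(x^-),\,0\Psi_k(x^-)\big),$$
$$(r_k,\Psi_k)(1x^-)=\big(r_{k-1}(x^-),\,\Psi_{k-1}(x^-)1\big).$$
So the rule earns at most $\sum_x\mu(x)F(x_jx^-)$.

Now move $x_j$ back to position $j$ in the argument of $F$, exchanging it in turn with $x_1,\dots,x_{j-1}$. Consider the exchange with $x_l$. Pair each $x$ having $(x_l,x_j)=(0,1)$ with the word $\bar x$ in which these two entries are swapped. The pair changes the sum by
$$[\mu(x)-\mu(\bar x)]\,[F(w01w')-F(w10w')]$$
for suitable words $w,w'$. Both factors are non-negative, since $x\succeq\bar x$. Words with $x_l=x_j$ contribute no change. ∎

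Let $\tilde P_t(y,x)=P_t(y,x)$ for a persistent step. For an alternating step, let $\tilde P_t(y,x)=P_t(y,x^{\rm rev})$, where $x^{\rm rev}$ is $x$ reversed.

**Lemma 5.** *If $F$ and $\mu$ are ordered, so are $y\mapsto\sum_x\tilde P_t(y,x)F(x)$ and $x\mapsto\sum_y\mu(y)\tilde P_t(y,x)$.*

*Proof.* Fix two adjacent positions, and let a bar denote their exchange. Suppose that $y$ has $01$ there. Since $P_t(\bar y,\bar x)=P_t(y,x)$, any function $A$ satisfies
$$\sum_x[P_t(y,x)-P_t(\bar y,x)]A(x)=\sum_{x\text{ with }01}[P_t(y,x)-P_t(y,\bar x)]\,[A(x)-A(\bar x)].$$
On the right, $x$ overlaps $y$ in one more busy position than $\bar x$ does. For a persistent step, take $A=F$. Both factors are then non-negative. For an alternating step, take $A(x)=F(x^{\rm rev})$. Both factors are then non-positive. This proves the first claim.

Apply the same identity to the transpose of $P_t$, with $A=\mu$. It shows that $\mu P_t$ is ordered for a persistent step, and that $-\mu P_t$ is ordered for an alternating step. Reversing words reverses $\succeq$, so the second claim follows. ∎

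**Theorem 2.** *Under Assumption 1, for all $N,K,T$ and every non-decreasing utility,*
$$\mathbb E\,\phi(R^\star[1],\dots,R^\star[T])=W=\inf_fV(f).$$
*This number also equals $V_D$ for every $D\ge(2K+1)3^{K-1}$, and Algorithm 1 attains it without collisions.*

*Proof.* By Theorem 1 and Lemma 1, it suffices to show that the scan is an optimal probing policy.

Let $F_t(\mathbf r;x)$ be the expected utility of scanning from slot $t$ onward, when the earlier rewards are $\mathbf r$ and the current states, read along the list, form the word $x$. The kernel $P_t$ is invariant under relabeling the channels. Hence
$$F_t(\mathbf r;x)=H_t(\mathbf r,r_K(x);\Psi_K(x)),$$
where $H_T=\phi$ and, for $t<T$,
$$H_t(\mathbf r,r;y)=\sum_{x'}\tilde P_t(y,x')F_{t+1}(\mathbf r,r;x').$$
By (4), Lemma 5 and backward induction, $F_t$ and $H_t$ are non-decreasing in the rewards and ordered in the word.

Take any deterministic probing policy and attach a list to it, initially $(1,\dots,N)$. After each slot, move the channels found idle to the front and those found busy to the back. Then reverse the list if the step is alternating.

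We claim that, given any history, the law of the word at the start of a slot is ordered. This holds in slot 1. Suppose that it holds in slot $t$, and condition also on the answers of that slot. The rearranged word has the form $0^rw1^k$, where the law of $w$ is a normalized restriction of an ordered law and so is ordered. Any word above $0^rw1^k$ has the form $0^rw'1^k$ with $w'\succeq w$. The law of the whole rearranged word is therefore ordered, and Lemma 5 gives the claim for slot $t+1$.

Let $J_t$ be the expected utility of following the given policy before slot $t$ and scanning from its list afterward. Apply Lemma 4 to $H_t$, conditionally on the history before slot $t$. This gives $J_{t+1}\le J_t$. The policy earns $J_{T+1}$ and the scan earns $J_1$. ∎

Since $\phi$ may depend on a single slot, no sacrifice of early reward can improve any later slot. The scan also dominates every policy for the architecture of [1], which can be simulated by probing the selected channels until an erasure is certain.

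### B. Throughput of the Scan

In the rest of the paper the channels are independent and stationary, with $0<p_{10}\le p_{00}<1$. Put
$$\lambda=p_{00}-p_{10},\qquad\omega_o=\frac{p_{10}}{p_{01}+p_{10}},\qquad\rho=\frac{p_{10}}{p_{01}}=\frac{\omega_o}{1-\omega_o}.$$
Let $Y_m[t]$ count the idle channels among the first $m$ of the scan's list.

**Corollary 1.** *We have $\Pr(R^\star[t]\ge m)=\Pr(Y_{m+K-1}[t]\ge m)$. For $m\le N$, given the states through slot $t$,*
$$Y_m[t+1]\sim\mathrm{Bin}(Z,p_{00})+\mathrm{Bin}(m-Z,p_{10}),\qquad Z=\min\{m,Y_{m+K}[t]\},\tag{5}$$
*with independent summands. The law of $R^\star[t]$ is thus computable with polynomially many arithmetic operations. It is the same for all $t\ge N/K$.*

*Proof.* The formulas follow from (4). Each backward step of (5) raises $m$ by $K$, and $Y_m[t]\sim\mathrm{Bin}(N,\omega_o)$ whenever $m\ge N$. ∎

There is also a closed-form approximation. Put $g(n)=\rho\sum_{j=0}^{n-1}\lambda^j$ for integers $n\ge0$, and interpolate linearly. For $L>0$, define
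$$U_t(L)=L\,g(\nu),\qquad\nu=\max\{\nu'\in[0,t]:L(\nu'+g(\nu'))\le N\}.\tag{6}$$
The ratio $U_t(L)/L$ is non-increasing in $L$.

**Lemma 6.** *For $K\ge2$, $\ \mathbb E R^\star[t]\ge\big(1-3\sqrt{\ln K/K}\big)U_t(K)$.*

*Proof.* Put $\epsilon=\sqrt{\ln K/K}$ and $L=(1-\epsilon)K$. Take $\nu$ from (6), and put $\nu_\tau=(\nu-t+\tau)^+$.

*An auxiliary experiment.* Independently of the states and of the other channels, give each channel the entry slot $\tau\in\{1,\dots,t\}$ with probability
$$\frac LN\,[\nu_\tau+g(\nu_\tau)-\nu_{\tau-1}-g(\nu_{\tau-1})].$$
These probabilities sum to at most one. *Mark* a channel when it is first busy, at or after entry. Channels without an entry slot are marked at time zero.

The definition of $g$ gives $g(\nu_\tau)=\lambda g(\nu_{\tau-1})+\rho(\nu_\tau-\nu_{\tau-1})$. Equivalently,
$$g(\nu_\tau)=p_{00}\,g(\nu_{\tau-1})+\omega_o[\nu_\tau+g(\nu_\tau)-\nu_{\tau-1}-g(\nu_{\tau-1})].$$
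By induction, the expected number of entered and unmarked channels after slot $\tau$ is $Lg(\nu_\tau)$. The expected number marked in that slot is $L(\nu_\tau-\nu_{\tau-1})\le L$.

Let $M$ count the unmarked channels after slot $t$. They are all idle, and $\mathbb EM=U_t(L)$. Let $\mathcal G$ be the event that, for each $J=1,\dots,t$, fewer than $JK$ channels are marked in the last $J$ slots. Each such count is binomial with mean at most $JL$. The Chernoff bound gives
$$\Pr(\mathcal G^c)\le\sum_{J\ge1}e^{-JK\epsilon^2/2}=\frac1{\sqrt K-1}.$$

*Comparison with the scan.* Fix $m\ge1$ and put $n_\tau=\min\{N,m-1+(t-\tau+1)K\}$. Consider a population of $n_1$ stationary channels that is cut to size $n_{\tau+1}$ after each slot $\tau<t$. If busy channels are discarded first, (5) shows that its idle count has the law of $Y_{n_\tau}[\tau]$. Since $p_{00}\ge p_{10}$, every other causal rule gives a stochastically smaller count.

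Apply the rule that discards marked channels first, including in an initial cut from $N$ to $n_1$ at time zero. That cut is independent of the states. Suppose that $M\ge m$ and $\mathcal G$ holds. If no unmarked channel is ever discarded, at least $m$ idle channels remain in slot $t$.

Otherwise, let the last cut that discards an unmarked channel follow slot $t-J$. It leaves $m-1+JK$ channels, all unmarked. At most $JK-1$ of them are marked later, so again at least $m$ idle channels remain. Therefore
$$\Pr(R^\star[t]\ge m)\ge\Pr(M\ge m,\ \mathcal G).$$

Summing over $m$ gives $\mathbb ER^\star[t]\ge\mathbb E[M\mathbf 1_{\mathcal G}]$. By independence, conditioning on one channel staying unmarked cannot lower the probability of $\mathcal G$. Hence
$$\mathbb ER^\star[t]\ge U_t(L)\Pr(\mathcal G)\ge\Big(1-\epsilon-\frac1{\sqrt K-1}\Big)U_t(K).$$
For $K\ge4$ we have $1/(\sqrt K-1)\le2\epsilon$. For $K=2,3$ the claimed bound is negative. ∎

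### C. Gaussian Amplitudes and Moderate Ranges

A particular amplitude law may reveal more than probing does. We bound the gain by measuring how much each busy channel influences the observation.

**Lemma 7.** *Suppose that in each slot a receiver selects a family of laws $(Q_{\mathcal S})$, using its random seed and past observations, and then observes a fresh sample from $Q_{\mathcal S_t}$. Suppose that always*
$$\sum_{i\in\mathcal S}d_{\rm TV}(Q_{\mathcal S},Q_{\mathcal S-i})\le L\quad\text{for all }\mathcal S.\tag{7}$$
*Then $\mathbb ER[t]\le U_t(L)+\rho\,\mathbb E|\mathcal C_t\cap\mathcal S_t|$.*

*Proof.* Let $\omega_{i,\tau}$ be the probability that channel $i$ is idle in slot $\tau$, given the seed, the earlier observations and the entire trajectories of all other channels. Let $\hat\omega_{i,\tau}$ condition also on the observation of slot $\tau$. Then $\omega_{i,\tau+1}=p_{10}+\lambda\hat\omega_{i,\tau}$. For $c\in[0,1]$, put $\Phi_\tau(c)=\sum_i\mathbb E(\omega_{i,\tau}-c)^+$, and define $\hat\Phi_\tau$ likewise.

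Condition on the information that defines $\omega=\omega_{i,\tau}$. Let $Q^0$ and $Q^1$ be the laws of the observation when $i$ is idle and busy. Maximizing over events $E$ of the observation, we get
$$\begin{aligned}
\mathbb E(\hat\omega_{i,\tau}-c)^+&=\sup_E\big[(1-c)\omega Q^0(E)-c(1-\omega)Q^1(E)\big]\\
&\le(\omega-c)^++c(1-\omega)\,d_{\rm TV}(Q^0,Q^1).
\end{aligned}$$
Take expectations, sum over $i$ and use (7). Together with the update of the beliefs, this gives
$$\hat\Phi_\tau(c)\le\Phi_\tau(c)+cL,\qquad\Phi_{\tau+1}(p_{10}+\lambda c)=\lambda\hat\Phi_\tau(c).\tag{8}$$
We also have
$$(1-c)\mathbb ER[t]-c\,\mathbb E|\mathcal C_t\cap\mathcal S_t|=\sum_i\mathbb E[\mathbf 1_{i\in\mathcal C_t}(\hat\omega_{i,t}-c)]\le\hat\Phi_t(c).$$
It therefore suffices to find $c\in[0,\omega_o]$ with $\hat\Phi_t(c)\le(1-c)U_t(L)$.

If $\nu=t$ in (6), take $c=\omega_o$. Iterating (8) from $\Phi_1(\omega_o)=0$ gives $\hat\Phi_t(\omega_o)\le\omega_oL\sum_{j<t}\lambda^j=(1-\omega_o)Lg(t)$.

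Otherwise $N=L(\nu+g(\nu))$. Put $n=\lfloor\nu\rfloor<t$ and $c_j=\omega_o(1-\lambda^j)$. Iterating (8) from $\hat\Phi_{t-n}(0)=N\omega_o$ gives
$$\begin{aligned}
\hat\Phi_t(c_n)&\le\lambda^nN\omega_o+L\sum_{j=1}^n\lambda^{n-j}c_j\\
&=\omega_oL\Big[\lambda^ng(\nu)+\lambda^n(\nu-n)+\sum_{j=0}^{n-1}\lambda^j\Big]=(1-c_n)Lg(\nu).\qquad∎
\end{aligned}$$

Part (iii) below uses the theorem of Guo, Fang and Lu [15]: any finitely many real vectors of Euclidean norm at most one have a signed sum of $\ell_\infty$ norm below $3\sqrt{2\pi}$. No other result here depends on it.

**Theorem 3.** *For the channels of Section IV-B, all $N,t$ and $K\ge2$:*

*(i) The scan satisfies $\big(1-3\sqrt{\ln K/K}\big)U_t(K)\le\mathbb ER^\star[t]\le U_t(K)$.*

*(ii) With i.i.d. centered Gaussian amplitudes, every matrix policy satisfies*
$$\mathbb ER[t]\le U_t(K)+\rho\,\mathbb E|\mathcal C_t\cap\mathcal S_t|.$$

*(iii) For every $D>1$ and every collision-free matrix policy, amplitudes with magnitudes in $[1,D]$ can be chosen so that*
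$$\mathbb ER[t]\le\Big(1+\frac{72\pi}{(D-1)^2}\Big)U_t(K).$$

*Proof.* (i) The lower bound is Lemma 6. The set of the first $K$ busy channels is unchanged when any other busy channel is removed. So (7) holds with $L=K$.

(ii) Let $\mathbf c_i$ be the columns of the sensing matrix $\mathbf B$, and let $\mathbf B_{\mathcal S}$ consist of the columns in $\mathcal S$. The leverage scores
$$\ell_i=\mathbf c_i^T(\mathbf B_{\mathcal S}\mathbf B_{\mathcal S}^T)^\dagger\mathbf c_i,\qquad i\in\mathcal S,$$
lie in $[0,1]$ and sum to the rank of $\mathbf B_{\mathcal S}$, which is at most $K$. After whitening $Q_{\mathcal S}$ on its support, $Q_{\mathcal S-i}$ differs from it in one direction only, where the variance is $1-\ell_i$.

If $\ell_i<1$, the density of $Q_{\mathcal S}$ is at least $\sqrt{1-\ell_i}$ times that of $Q_{\mathcal S-i}$. Their distance is thus at most $1-\sqrt{1-\ell_i}\le\ell_i$. The bound $\ell_i$ is trivial when $\ell_i=1$. So (7) holds with $L=K$.

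(iii) Put $L=K+\lfloor72\pi K/(D-1)^2\rfloor$. We use a maximum-volume choice of columns, as in [16]. Order the sets of at most $L$ columns by size, then by rank, then by the product of their non-zero singular values, with a fixed tie-break. Let $\mathcal P$ be the greatest such subset of $\mathcal S$. We will produce the observation
$$\boldsymbol\theta=\tfrac{D+1}2\,\mathbf B_{\mathcal P}\mathbf 1.$$
Removing a busy channel outside $\mathcal P$ does not change $\mathcal P$. So (7) will hold, and the claim will follow from $U_t(L)\le(L/K)U_t(K)$.

If $\mathcal P=\mathcal S$, constant amplitudes suffice. Otherwise $|\mathcal P|=L$, and its columns span those of $\mathcal S$. Fix $j\in\mathcal S\setminus\mathcal P$ and compute the leverage scores within $\mathcal P+j$. Removing column $i$ lowers the rank if $\ell_i=1$. Otherwise it multiplies the squared product of the non-zero singular values by $1-\ell_i$. By the choice of $\mathcal P$, the score $\ell_j$ is the smallest, so $\ell_j\le K/(L+1)$.

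The vector $\mathbf v_j=\mathbf B_{\mathcal P}^\dagger\mathbf c_j$ satisfies $\mathbf B_{\mathcal P}\mathbf v_j=\mathbf c_j$. By the Sherman–Morrison formula,
$$\|\mathbf v_j\|_2^2=\frac{\ell_j}{1-\ell_j}\le\frac K{L+1-K}<\frac{(D-1)^2}{72\pi}.$$
By [15], there are signs $\alpha_j=\pm1$, for $j\in\mathcal S\setminus\mathcal P$, with $\|\sum_j\alpha_j\mathbf v_j\|_\infty\le(D-1)/2$. The amplitudes $\boldsymbol\alpha_{\mathcal P}=\frac{D+1}2\mathbf 1-\sum_j\alpha_j\mathbf v_j$ then lie in $[1,D]$ and produce $\boldsymbol\theta$. ∎

As $N$ and $t$ grow, $U_t(K)/K$ tends to $\omega_o/p_{01}$, whereas $U_1(K)/K$ tends to $\rho$. For large $K$, using the past therefore multiplies the throughput by $1/(p_{01}+p_{10})$.

The matrix (1) tolerates only noise that is exponentially small in $N$. A small loss of throughput removes this dependence. If $K=nK_0$ and $N=nN_0$ with $K_0\ge2$, run $n$ separate scans of size $K_0\times N_0$. Since (6) is homogeneous in $(L,N)$, they earn at least $\big(1-3\sqrt{\ln K_0/K_0}\big)U_t(K)$. The strict margins in Lemma 1 then give a noise tolerance that does not depend on $n$.

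## V. Numerical Examples

We evaluate the bounds at $N=20$ for the two channel models simulated in [1].

Given the previous states, each channel is independently idle with probability at most $p_{00}$. Every column-selection policy with the erasure rule of [1] therefore earns at most
$$\max\Big\{Kp_{00},\ \max_{K<M\le N}Mp_{00}\Pr\big(\mathrm{Bin}(M-1,p_{01})<K/2\big)\Big\}$$
per slot. By Theorem 2, the scan earns at least as much in every slot as scanning a list that is never updated. By Wald's identity, that amount is $\rho\,\mathbb E\min\{K,\mathrm{Bin}(N,1-\omega_o)\}$. The last column is (6) for large $t$.

| $(p_{10},p_{00})$ | $K$ | Column selection, at most | Scan, at least | Scan, at most |
|---|---|---|---|---|
| $(0.42,0.82)$ | 3 | 4.16 | 6.89 | 10.94 |
| $(0.42,0.82)$ | 5 | 6.73 | 10.76 | 13.28 |
| $(0.4,0.9)$ | 3 | 7.91 | 10.85 | 15.34 |
| $(0.4,0.9)$ | 5 | 12.70 | 14.68 | 16.00 |

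In each case the scan strictly exceeds every column-selection policy. Direct sensing of $K$ channels earns at most $K$.

## VI. Conclusion

With least favorable amplitudes, a projection is worth exactly one search for the next busy channel. This turns the design of sensing matrices into a finite probing problem. For identical Markov channels, a single list policy solves that problem in every slot and for either sign of the correlation.

Two questions remain open. For Gaussian amplitudes we proved near-optimality under positive correlation, but not exact optimality. For channels with different transition matrices, Theorem 1 still applies, but we have not determined the optimal probing policy.

## References

[1] S. Bagheri and A. Scaglione, "The cognitive compressive sensing problem," arXiv:1401.4237, 2014.

[2] Q. Zhao, B. Krishnamachari, and K. Liu, "On myopic sensing for multi-channel opportunistic access: Structure, optimality, and performance," *IEEE Trans. Wireless Commun.*, vol. 7, 2008.

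[3] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao, and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] S. H. A. Ahmad and M. Liu, "Multi-channel opportunistic access: A case of restless bandits with multiple plays," arXiv:0910.1954, 2009.

[5] S. Bagheri and A. Scaglione, "The restless multi-armed bandit formulation of the cognitive compressive sensing problem," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[6] L. Ferrari and A. Scaglione, "An active sequential Xampling detector for spectrum sensing," arXiv:1707.00566, 2017.

[7] N. Michelusi and U. Mitra, "Cross-layer estimation and control for cognitive radio: Exploiting sparse network dynamics," arXiv:1506.06484, 2015.

[8] A. K. Fletcher, S. Rangan, and V. K. Goyal, "Ranked sparse signal support detection," arXiv:1110.6188, 2011.

[9] M. Vetterli, P. Marziliano, and T. Blu, "Sampling signals with finite rate of innovation," *IEEE Trans. Signal Process.*, vol. 50, 2002.

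[10] B. Loff and S. Mukhopadhyay, "Lifting theorems for equality," in *Proc. STACS*, 2019.

[11] A. Andoni, R. Krauthgamer, and K. Onak, "Streaming algorithms via precision sampling," in *Proc. FOCS*, 2011.

[12] M. Hollander, F. Proschan, and J. Sethuraman, "Functions decreasing in transposition and their applications in ranking problems," *Ann. Statist.*, vol. 5, 1977.

[13] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[14] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, vol. 3, 1981.

[15] S. Guo, E. X. Fang, and J. Lu, "Vector balancing via directional total variation," arXiv:2609.11189, 2026, Theorem 1.1.

[16] A. Mikhalev and I. V. Oseledets, "Rectangular maximum-volume submatrices and their applications," *Linear Algebra Appl.*, vol. 538, 2018.
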